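# How much of a common subspace do structural zeros allow? A sharp Ky Fan inequality for zero-padded covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider groups of compositions with different patterns of structural zeros, whose logratio covariance matrices are padded with zeros and pooled. The common subspace statistic of Porro, Rapallo and Sommariva measures the variance lost when $K$ pooled principal components replace $K$ components per group. When $K$ exceeds the number of shared coordinates, the zeros alone can force such a loss. We determine the forced loss exactly, for any number of groups, any patterns and any prescribed group eigenvalues. More generally, every convex symmetric function of the pooled eigenvalues is maximized by diagonal matrices. This extends Ky Fan's inequality to summands with prescribed supports.

For eigenvalues outside finitely many hyperplanes, the excess of the statistic over the forced loss is comparable to the squared distance from a common subspace model adapted to the patterns. Under the same condition, in fixed dimension and for data with densities and finite fourth moments, we derive its limiting null law, which gives a test whenever it is nondegenerate. For centered logratio coordinates we give two-sided bounds, and the exact value when each part is either common to all groups or private to one and every group has a private part.

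## 1. Introduction

This paper concerns the dimension reduction of compositional data whose groups do not contain the same parts. A composition is a vector of positive proportions, and its principal component analysis (PCA) is carried out on logratios (Aitchison, 1983; Egozcue et al., 2003). A part that is structurally absent from a group has no logarithm. Groups with different patterns of zeros therefore have covariance matrices acting on different spaces.

Porro et al. (2025) compare two such groups, with $M$ common parts, by padding their covariance matrices with zeros. Following Schott (1988), they use the statistic

$$T_K=\sum_{i=1}^K\big(\lambda_i(A_1)+\lambda_i(A_2)-\lambda_i(A_1+A_2)\big),$$

where $A_1,A_2$ are the padded scatter matrices and $\lambda_i$ denotes the $i$-th largest eigenvalue. By the inequality of Fan (1949), $T_K\ge0$, with equality exactly when the matrices have a common leading eigenspace of dimension $K$.

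Their theory covers $K\le M-1$, the number of shared coordinates. If each group has parts of its own and $K$ is larger, $T_K$ can be positive for every orientation of the principal axes. With three or more groups, a case they leave open, the restriction is more severe, because there may be no logratio common to all. We therefore ask: *given the eigenvalues of each group, how much of the statistic is forced by the zeros, and what does the remainder measure?*

The spectra of sums of symmetric matrices with given eigenvalues are described by Horn's inequalities (see Fulton, 2000). That theory lets the supports rotate freely, so it gives no more than $T_K\ge0$. The several-group tests of Schott (1991) also assume a common ambient space. The closest result we know is the linear programming refinement of Ky Fan's inequality by Alhejji (2024), developed for tensor products and used further by Alhejji and Kelson-Packer (2026). It concerns two summands, and it implies the two-group case of our bound. Fallat et al. (2026) study related majorization relations for two overlapping principal submatrices. We know of no earlier sharp bound for three or more arbitrary overlapping supports.

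Our main result is such a bound. If the symmetric matrix $A_g$ is supported on the coordinate set $E_g$, where it has eigenvalues $a_{g1}\ge a_{g2}\ge\cdots$, then

$$\sum_{i=1}^K\lambda_i\Big(\sum_g A_g\Big)\ \le\ \max_{|S|=K}\ \sum_g\ \sum_{i=1}^{|S\cap E_g|}a_{gi}. \tag{1}$$

Equality is attainable for every choice of supports and eigenvalues.

The proof replaces the pooled principal subspace by a random set of coordinates with a determinantal law. The facts about this law that we use are known (Lyons, 2003; Hough et al., 2006). For a single support, the resulting estimate can also be obtained from a majorization theorem of Gigena et al. (2020) on fermionic measurements. Our observation is that one random set serves all supports at once and loses nothing at the optimum.

Section 2 fixes the setting. Section 3 states the bound, its extension to convex functions of the spectrum, the resulting test, and a version for centered logratios. Section 4 contains worked examples and Section 5 a discussion. The proofs are in Appendix A.

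## 2. Pooled PCA with structural zeros

### 2.1. Logratio coordinates and zero padding

There are $G$ groups and $D$ parts. In group $g$, the positive parts form a set $J_g\subseteq\{1,\dots,D\}$, and the observations are expressed in $p_g=|J_g|-1\ge1$ orthonormal logratio (ilr) coordinates.

We label these coordinates by a subset $E_g$ of $E=\{1,\dots,d\}$, with $\bigcup_gE_g=E$. In applications, coordinates of different groups receive the same label only when they are the same logcontrast. The results hold for any labelling. Let $\iota_g:\mathbb R^{E_g}\to\mathbb R^d$ be the padding by zeros, and put $\Pi_g=\iota_g\iota_g'$. An *atom* is a maximal set of labels that belong to exactly the same sets $E_g$.

In Porro et al. (2025), $G=2$ and the groups lack $Q_1$ and $Q_2$ parts, with $D=M+Q_1+Q_2$. Their backward pivot coordinates give $d=D-1$, $p_g=D-Q_g-1$ and $|E_1\cap E_2|=M-1$.

### 2.2. The extremal problem

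For a vector $x$, let $s_k(x)$ be the sum of its $k$ largest entries. We take all entries if there are fewer than $k$, and put $s_0=0$. For a symmetric matrix $B$, let $\lambda(B)$ be its vector of decreasing eigenvalues and $s_k(B)=s_k(\lambda(B))$. Projectors are always orthogonal, and $\|\cdot\|$ is the Frobenius norm.

**Definition 1.** Fix real vectors $a_g=(a_{g1}\ge\dots\ge a_{gp_g})$. A *configuration* with these spectra is a family of symmetric matrices $A_g=\Pi_gA_g\Pi_g$ whose $E_g\times E_g$ blocks have eigenvalues $a_g$. Its *pooled matrix* is $C=\sum_gA_g$.

Samples of sizes $n_g$ with ilr covariance matrices $\widehat\Omega_g$ give the *sample configuration* $\widehat A_g=(n_g-1)\iota_g\widehat\Omega_g\iota_g'$. For nonnegative spectra we write

$$T_K=\sum_gs_K(a_g)-s_K(C).$$

Minimizing $T_K$ over the orientations of the principal axes amounts to maximizing $s_K(C)$ over configurations.

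**Remark 1.** Unlike in Horn's problem, the set of attainable vectors $\lambda(C)$ need not be convex. Take $E_1=\{1,2\}$, $E_2=\{2,3\}$ and $a_1=a_2=(2,1)$. Diagonal configurations give $(4,1,1)$ and $(2,2,2)$. Since $C$ is tridiagonal, a repeated eigenvalue forces one summand to be diagonal, and then $1$ or $2$ is an eigenvalue of $C$. Hence the midpoint $(3,\frac32,\frac32)$ is not attained.

## 3. The forced loss and a test for a common subspace

### 3.1. A sharp Ky Fan inequality

For $S\subseteq E$, define the *count vector* $k(S)=(|S\cap E_g|)_{g=1}^G$, and put

$$F(S)=\sum_{g=1}^Gs_{|S\cap E_g|}(a_g),\qquad U_K=\max_{|S|=K}F(S).$$

**Theorem 1.** *For any sets $E_g$, any real spectra $a_g$ and any $1\le K\le d$, the maximum of $s_K(C)$ over all configurations is $U_K$. It is attained by diagonal matrices. In particular, for nonnegative spectra the least possible value of $T_K$ is*

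$$T_K^{\min}=\sum_gs_K(a_g)-U_K.$$

We call $T_K^{\min}$ the *forced loss*. For positive spectra it vanishes exactly when some $K$-set $S$ satisfies $|S\cap E_g|=\min(K,p_g)$ for all $g$.

Diagonal configurations are also extremal for the whole spectrum. Given an ordering $\pi=(\pi_1,\dots,\pi_d)$ of the labels, let each group place its eigenvalues on its own labels, in decreasing order along $\pi$. The pooled matrix is then diagonal, with entries

$$c^\pi_j=F(\{\pi_1,\dots,\pi_j\})-F(\{\pi_1,\dots,\pi_{j-1}\}),\qquad j=1,\dots,d.$$

**Theorem 2.** *For every configuration there is a random ordering $\pi$ such that $\lambda(C)$ is majorized by $\mathbb E\,c^\pi$. Consequently, for every convex permutation-invariant function $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$,*

$$\max_{\text{configurations}}\varphi(\lambda(C))=\max_\pi\varphi(c^\pi).$$

*The convex hull of all rearrangements of attainable spectra is the polytope spanned by the rearrangements of the vectors $c^\pi$.*

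For example, nonnegative spectra satisfy the sharp bound $\det C\ge\min_\pi\prod_jc^\pi_j$ on the pooled generalized variance. Without zeros, $c^\pi=\sum_ga_g$ for every $\pi$, and we recover Ky Fan's majorization and the lower bound of Fiedler (1971).

For two groups the entire range of the statistic is explicit.

**Corollary 1.** *In the two-group setting of Section 2.1, let the spectra $a$ and $b$ be nonnegative, and put $m=M-1$. Define*

$$c=(a_1+b_1,\dots,a_m+b_m,\ a_{m+1},\dots,a_{p_1},\ b_{m+1},\dots,b_{p_2}),$$

*and $\check c_i=a_i+b_{d+1-i}$ for $1\le i\le d$, where $a$ and $b$ are extended by zeros. The possible values of $T_K$ form the interval*

$$\big[\,s_K(a)+s_K(b)-s_K(c),\ \ s_K(a)+s_K(b)-s_K(\check c)\,\big].$$

*In particular, $T_M^{\min}=\min(a_M,b_M)$ when $Q_1,Q_2\ge1$.*

**Remark 2.** The value $F(S)$ depends only on $k(S)$. Scanning the labels one at a time therefore computes $U_K$ by dynamic programming on at most $(K+1)^{G+1}$ states $(|S|,k(S))$. For spectra $(1,0,\dots,0)$, computing $U_K$ is the maximum coverage problem. Hence, for general families $E_g$ with unbounded $G$, the extremal problem is NP-hard (see Feige, 1998).

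### 3.2. The excess and the adapted common subspace

Theorem 1 splits the statistic as $T_K=T_K^{\min}+T_K^*$, where

$$T_K^*=U_K-s_K(C)\ge0$$

is the *excess*. To interpret it we exclude ties.

**Definition 2.** A configuration with nonnegative spectra is *regular at $K$* if:

- all $K$-sets maximizing $F$ have the same count vector $k=(k_1,\dots,k_G)$;
- $a_{g,k_g}>a_{g,k_g+1}$ whenever $0<k_g<p_g$.

In that case, $R_g$ denotes the zero-padded projector onto the first $k_g$ principal axes of group $g$.

Regularity can fail only when the spectra lie in a finite union of hyperplanes.

**Definition 3.** A regular configuration has an *adapted common principal subspace* of dimension $K$ if

$$H_0^*:\quad\text{there is a projector }P\text{ of rank }K\text{ with }P\Pi_g=R_g\text{ for all }g.$$

Under $H_0^*$, projecting a centered observation of group $g$ with the single projector $P$ gives exactly its rank-$k_g$ approximation from that group's own PCA. The counts $k_g$ are the optimal ones, so they are determined by the spectra and the patterns.

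Suppose that the spectra are positive and $K\le|\bigcap_gE_g|$. Then $k_g=K$ for all $g$, $T_K^*=T_K$, and $H_0^*$ says that $R_1=\dots=R_G$. For $G=2$ this is the hypothesis of Porro et al. (2025).

**Theorem 3.** *Let the configuration be regular at $K$. Choose $\tau>0$ such that $2\tau\le a_{g,k_g}-a_{g,k_g+1}$ whenever $0<k_g<p_g$, and*

$$\tau\,\|k(S)-k\|_1\le U_K-F(S)\quad\text{for all }|S|=K.$$

*Put $\bar a=\max_ga_{g1}$. Then every projector $P$ of rank $K$ satisfies*

$$\tau\sum_g\|P\Pi_g-R_g\|^2\ \le\ U_K-\operatorname{tr}(PC)\ \le\ \bar a\sum_g\|P\Pi_g-R_g\|^2. \tag{2}$$

*Hence $\tau\delta^2\le T_K^*\le\bar a\,\delta^2$, where $\delta^2=\min_P\sum_g\|P\Pi_g-R_g\|^2$. In particular, $T_K^*=0$ if and only if $H_0^*$ holds.*

### 3.3. Asymptotic test

Fix the patterns and $1\le K\le d-1$, and put $N=\sum_g(n_g-1)$. We make three assumptions.

- **(A1)** The groups are independent random samples. The ilr vector of group $g$ has a density, finite fourth moments and covariance matrix $\Omega_g$.
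- **(A2)** $N\to\infty$ and $(n_g-1)/N\to w_g>0$ for all $g$.
- **(A3)** The population configuration $A_g=w_g\iota_g\Omega_g\iota_g'$ is regular at $K$.

Here $H_0^*$ refers to the population configuration, and $\widehat T_K^*$ is the excess of the sample configuration.

For a symmetric matrix $B$ with orthonormal eigenvectors $u_i$ and $\lambda_k(B)>\lambda_{k+1}(B)$, set

$$q_{B,k}(Z)=\sum_{i\le k<j}\frac{(u_i'Zu_j)^2}{\lambda_i(B)-\lambda_j(B)}.$$

This is zero if $k=0$ or $k$ is the order of $B$. For symmetric matrices $Z_g=\Pi_gZ_g\Pi_g$, define

$$\mathcal Q(Z_1,\dots,Z_G)=\sum_gq_{A_g,k_g}(Z_g)-q_{C,K}\Big(\sum_gZ_g\Big), \tag{3}$$

where the $g$-th term is computed within the block $E_g\times E_g$.

**Algorithm 1 (test of $H_0^*$ at level $\alpha\in(0,1)$).**

1. From the sample configuration, compute $U_K$, an optimal count vector $\widehat k$ and $\widehat T_K^*$.
2. Let $\widehat{\mathcal Q}$ be the form (3) for the matrices $\widehat A_g/N$ and the counts $\widehat k$. If a denominator vanishes, do not reject.
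3. Let $y_{gi}$ be the zero-padded ilr observations, centered at their group means. With independent standard normal multipliers $\varepsilon_{gi}$, put
$$Z_g^*=N^{-1/2}\sum_{i=1}^{n_g}\varepsilon_{gi}\big(y_{gi}y_{gi}'-\iota_g\widehat\Omega_g\iota_g'\big).$$
4. Reject if $\widehat T_K^*$ exceeds the $(1-\alpha)$-quantile of $\widehat{\mathcal Q}(Z_1^*,\dots,Z_G^*)$ given the data.

**Theorem 4.** *Assume (A1)–(A3). Let $Y_g$ be the centered, zero-padded ilr vector of group $g$. Let $Z_g$ be independent centered Gaussian symmetric matrices with the covariance of $\sqrt{w_g}\,Y_gY_g'$.*

*(i) Under $H_0^*$, we have $\lambda_K(C)>\lambda_{K+1}(C)$, the projector $P$ of Definition 3 is unique, and $\widehat T_K^*$ converges in law to $\mathcal Q(Z_1,\dots,Z_G)$. The limit is a combination, with positive weights, of exactly*

$$r=\sum_gk_g(p_g-k_g)-\sum_{\text{atoms }I}\ell_I(|I|-\ell_I)$$

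*independent $\chi^2_1$ variables, where $\ell_I$ is the rank of the $I\times I$ block of $P$.*

*(ii) Under $H_0^*$, if $r\ge1$, the rejection probability of Algorithm 1 tends to $\alpha$.*

*(iii) If $H_0^*$ fails, $\widehat T_K^*/N$ tends in probability to a positive constant. If also $\lambda_K(C)>\lambda_{K+1}(C)$, the rejection probability tends to one.*

For two groups and $K\le M-1$, the number of terms is $r=K(D-1-K)$, whatever the numbers of structural zeros.

### 3.4. Centered logratio coordinates

Padding ilr coordinates puts distinct logcontrasts on orthogonal axes. One can instead keep their Aitchison angles, by computing centered logratios (clr) on $J_g$ and padding these with zeros. The matrix $A_g$ is then positive semidefinite with range in

$$H_g=\Big\{x\in\mathbb R^D:\ x_i=0\text{ for }i\notin J_g,\ \ \sum_ix_i=0\Big\},$$

where it has eigenvalues $a_g$. The projectors onto these spaces need not commute. Let $U_K^{\rm clr}$ be the maximum of $s_K(\sum_gA_g)$ over all such matrices.

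**Theorem 5.** *Let the spectra be nonnegative and $1\le K\le D-1$.*

*(i) For any patterns, with $S$ ranging over sets of parts,*

$$\max_{|S|=K+1}\sum_gs_{(|S\cap J_g|-1)_+}(a_g)\ \le\ U_K^{\rm clr}\ \le\ \max_{|S|=K}\sum_gs_{|S\cap J_g|}(a_g).$$

*(ii) Suppose that each $J_g$ consists of the same $M\ge1$ common parts and of $\nu_g\ge1$ parts found in no other group, so that $D=M+\sum_g\nu_g$. Then*

$$U_K^{\rm clr}=\max\Big\{\sum_gs_{l_0+l_g}(a_g)+s_j(\Gamma^{(l)})\Big\}.$$

*The maximum is over integers $0\le l_0\le M-1$, $0\le l_g\le\nu_g-1$ and $0\le j\le G$ with $l_0+\sum_{g=1}^Gl_g+j=K$. The $G\times G$ matrix $\Gamma^{(l)}$ has diagonal entries $x_g=a_{g,l_0+l_g+1}$ and off-diagonal entries*

$$\Gamma^{(l)}_{gh}=\sqrt{\frac{x_gx_h\,\nu_g\nu_h}{(M+\nu_g)(M+\nu_h)}}.$$

Part (ii) covers every two-group design with $M,Q_1,Q_2\ge1$. Replacing the off-diagonal entries by zero gives back $U_K$ for padded pivot coordinates. These entries thus account for the whole difference between the two bounds.

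## 4. Worked examples

### 4.1. The designs of Porro et al.

Their simulation study has $M=6$, $d=10$ and population spectra

$$(10,9,1,1,0.5,0.4,0.1,0.01),\qquad(6,5,1,0.9,0.3,0.1,0.02).$$

Giving both groups weight one, Corollary 1 yields the following values.

| $K$ | $\le5$ | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| $T_K^{\min}$ | 0 | 0.10 | 0.12 | 0.03 | 0.01 |
| Optimal counts | $(K,K)$ | $(6,5)$ | $(7,5)$ or $(6,6)$ | $(7,6)$ | $(7,7)$ |

Theorems 3 and 4 apply at $K=6,8,9$, beyond the range of the original test. At $K=7$ the tie violates regularity.

Their comparison of stool and saliva has $M=7$ and sample sizes $305$ and $273$, and it is reported for $K$ up to $M$. In terms of the sample eigenvalues $\widehat\alpha_i$ and $\widehat\beta_i$ of the two sites, Corollary 1 gives

$$T_7\ge\min(304\,\widehat\alpha_7,\ 272\,\widehat\beta_7).$$

This part of the statistic is present for every orientation of the principal axes.

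### 4.2. Three groups with no common part

Divide the parts into three blocks of $h+1$ parts each, with $h\ge3$, and let each group lack a different block. A group has $2h$ within-block coordinates, each shared with one other group, and one private balance between its two blocks.

Let all groups have the same nonnegative spectrum $a$, with $a_2>a_3$, and take $K=3$. The counts sum to at most six, so the unique optimum is $(2,2,2)$. Thus

$$U_3=3(a_1+a_2),\qquad T_3^{\min}=3a_3,$$

although the forced loss of each pair of groups is zero. Here $H_0^*$ says that each block carries one logcontrast, and that the principal plane of each group is spanned by the logcontrasts of its two blocks.

### 4.3. Many patterns

Arrange the parts in $h$ pairs, and take one group for each choice of $p$ pairs. The $h$ within-pair logratios are shared, and all other coordinates receive private labels. Give every group the spectrum $(1,0,\dots,0)$, so that a single component describes it perfectly.

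For $K\le h$, an optimal set can be chosen among the shared labels. The largest share of variance that $K$ pooled components can explain is therefore

$$\frac{U_K}{G}=1-\binom{h-K}{p}\Big/\binom hp\ \longrightarrow\ 1-(1-\rho)^K\qquad(h\to\infty,\ p/h\to\rho).$$

Ky Fan's inequality bounds this share by $1$. The linear estimate $\operatorname{tr}(PA_g)\le\min\{1,\operatorname{tr}(P\Pi_g)\}$ cannot give less than $\min(1,K\rho)$ in the limit, because $P$ may have constant diagonal $K/h$ on the shared labels.

For $\rho=1/2$, both of these bounds allow two components to explain everything. The true limiting maximum is $75\%$, and at least five components are needed to reach $95\%$.

## 5. Discussion

The common subspace statistic is the sum of two nonnegative terms. The first depends only on the group eigenvalues and the patterns, and is given by a finite optimization. For regular configurations, the second measures the distance from a common subspace model. Together they extend the test to any number of groups and to dimensions beyond the overlap.

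The test has limitations. Theorem 4 is pointwise and in fixed dimension, and we have not examined finite-sample accuracy by simulation. Beyond the overlap, the optimal counts depend on the group weights. A rejection therefore leaves open the existence of a common subspace with other counts.

Two algebraic questions also remain. Theorem 2 describes a convex hull, but not the possibly nonconvex set of pooled spectra itself. For clr coordinates with general patterns we have only bounds. Any exact formula there must contain the partial eigenvalue sums of all weighted graph Laplacians, which arise when every $J_g$ has two elements.

## Appendix A. Proofs

### A.1. Auxiliary results

We use two standard facts about symmetric matrices (Bhatia, 1997). The first is Fan's principle: $s_K(C)$ is the maximum of $\operatorname{tr}(PC)$ over projectors of rank $K$. For $K<d$, the maximizer is unique exactly when $\lambda_K(C)>\lambda_{K+1}(C)$. The second is

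$$\operatorname{tr}(XY)\le\sum_i\lambda_i(X)\lambda_i(Y), \tag{4}$$

with equality when $X$ and $Y$ have a common ordered eigenbasis.

Let $P=VV'$, where $V$ is $d\times K$ with orthonormal columns, and write $V_S$ for the rows of $V$ indexed by $S$. By the Cauchy–Binet formula,

$$\Pr(\mathcal S_P=S)=\det(V_S)^2,\qquad|S|=K,$$

defines a random $K$-subset $\mathcal S_P$ of $E$. This is the determinantal set with kernel $P$.

**Lemma 1.** *Let $A$ be symmetric and supported on $J\times J$, where it has eigenvalues $a=(a_1\ge\dots\ge a_{|J|})$. Then*

$$\operatorname{tr}(PA)\le\mathbb E\,s_{|\mathcal S_P\cap J|}(a).$$

*Proof.* Let $\theta_1\ge\dots\ge\theta_{|J|}$ be the eigenvalues of the block $V_JV_J'$ of $P$. They lie in $[0,1]$. Let $\Delta_z$ be the diagonal matrix with entries $z$ on $J$ and $1$ elsewhere. By Cauchy–Binet,

$$\mathbb E\,z^{|\mathcal S_P\cap J|}=\det(V'\Delta_zV)=\det\big(I_K+(z-1)V_J'V_J\big)=\prod_i(1-\theta_i+\theta_iz).$$

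Thus $|\mathcal S_P\cap J|$ has the law of $\sum_i\xi_i$, where the $\xi_i$ are independent Bernoulli variables with means $\theta_i$. This is the known representation described by Hough et al. (2006).

Any $j$ entries of $a$ sum to at most $s_j(a)$. Together with (4), this gives

$$\operatorname{tr}(PA)\le\sum_ia_i\theta_i=\mathbb E\sum_ia_i\xi_i\le\mathbb E\,s_{\sum_i\xi_i}(a).\qquad\square$$

**Lemma 2** (Lyons, 2003). *If the range of the projector $P$ is contained in that of the projector $\widetilde P$, then $\mathcal S_P$ and $\mathcal S_{\widetilde P}$ can be coupled so that $\mathcal S_P\subseteq\mathcal S_{\widetilde P}$ almost surely.*

Lyons proves the stochastic domination (Section 6 and Theorem 8.1), and the theorem of Strassen (1965) turns it into a coupling.

The next lemma is a special case of Gigena et al. (2020, Eq. (36)). We include a direct proof. Write $P|_H$ for the compression of $P$ to a subspace $H$.

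**Lemma 3.** *Let $P$ be a projector of rank $K$, and let $e$ be a unit vector with $t=e'Pe\in(0,1)$. Put $v=Pe-te$, $Y=(I-ee')P(I-ee')$, and*

$$P^+=ee'+Y-\frac{vv'}t,\qquad P^-=Y+\frac{vv'}{1-t}.$$

*Then $P^\pm$ are projectors of rank $K$ having $e$ as an eigenvector. Every eigenvector of $P$ orthogonal to $e$ is an eigenvector of both. If $H$ contains $e$ or is orthogonal to $e$, then for $k\le\dim H$,*

$$s_k(P|_H)\le t\,s_k(P^+|_H)+(1-t)\,s_k(P^-|_H). \tag{5}$$

*Proof.* We have $P=t\,ee'+ev'+ve'+Y$, and therefore

$$P^+-ee'=P-\frac{Pee'P}{t},\qquad P^-+ee'=P+\frac{(I-P)ee'(I-P)}{1-t}.$$

The first matrix is a projector of rank $K-1$ that annihilates $e$. The second is a projector of rank $K+1$ that fixes $e$. This proves the first claim. If $f\perp e$ is an eigenvector of $P$, then $v'f=0$ and $P^\pm f=Pf$, which proves the second.

For (5), note that $tP^++(1-t)P^-=t\,ee'+Y$. Choose a $k$-dimensional subspace $W\subseteq H$ with $\operatorname{tr}(P|_W)=s_k(P|_H)$. If $W$ contains $e$ or is orthogonal to $e$, then $P$ and $t\,ee'+Y$ have the same trace on $W$, and (5) follows from Fan's principle.

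Otherwise $e\in H$. Put $W_0=W\cap e^\perp$, and let $u$ be a unit vector of $W$ orthogonal to $W_0$. Then $u\in\operatorname{span}(e,w)$ for a unit vector $w\in H$ orthogonal to both $e$ and $W_0$. Apply Fan's principle to $P^+$ on $W_0\oplus\mathbb Re$ and to $P^-$ on $W_0\oplus\mathbb Rw$. The right side of (5) is then at least

$$\operatorname{tr}(P|_{W_0})+t+(1-t)\,w'Pw+(v'w)^2=\operatorname{tr}(P|_{W_0})+1-\det(I_2-X),$$

where $X$ is the compression of $P$ to $\operatorname{span}(e,w)$. The eigenvalues of $X$ lie in $[0,1]$, so $1-\det(I_2-X)\ge\lambda_1(X)\ge u'Pu$. This gives (5). $\square$

Finally, we recall the standard perturbation formulas (Kato, 1995, Chapter II). Near a symmetric matrix $B$ with $\lambda_k(B)>\lambda_{k+1}(B)$, both $s_k$ and the leading projector $R$ of rank $k$ are analytic. Locally uniformly in $B$ and $Z$,

$$s_k(B+\epsilon Z)=s_k(B)+\epsilon\operatorname{tr}(RZ)+\epsilon^2q_{B,k}(Z)+O(\epsilon^3). \tag{6}$$

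The derivative of $R$ in the direction $Z$ is

$$\dot R=\sum_{i\le k<j}\frac{u_i'Zu_j}{\lambda_i(B)-\lambda_j(B)}\,(u_iu_j'+u_ju_i'). \tag{7}$$

Both formulas hold trivially when $k=0$ or $k$ is the order of $B$.

### A.2. Proof of Theorem 1

Let $P$ be any projector of rank $K$. Apply Lemma 1 to each $A_g$, with the same random set $\mathcal S_P$, and add the inequalities:

$$\operatorname{tr}(PC)\le\mathbb E\,F(\mathcal S_P)\le U_K. \tag{8}$$

Maximizing over $P$ gives $s_K(C)\le U_K$.

Conversely, let $S$ attain $U_K$. Take each $A_g$ diagonal, with its $|S\cap E_g|$ largest eigenvalues on $S\cap E_g$. Then $s_K(C)\ge\sum_{i\in S}C_{ii}=F(S)=U_K$. $\square$

### A.3. Proofs of Theorem 2 and Corollary 1

Fix an ordered eigenbasis of $C$, and let $P_K$ project onto its first $K$ vectors. Lemma 2 couples each consecutive pair $\mathcal S_{P_K}\subseteq\mathcal S_{P_{K+1}}$. Using these couplings as the transitions of a Markov chain, we obtain

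$$\mathcal S_{P_1}\subset\mathcal S_{P_2}\subset\dots\subset\mathcal S_{P_d}=E.$$

Each step adds one label, so the chain defines a random ordering $\pi$. By (8),

$$s_K(C)\le\mathbb E\,F(\{\pi_1,\dots,\pi_K\})=\sum_{j\le K}\mathbb E\,c^\pi_j\le s_K(\mathbb E\,c^\pi).$$

For $K=d$, every term equals $\operatorname{tr}C$. This is the stated majorization.

It follows that $\lambda(C)$ is a convex combination of rearrangements of $\mathbb E\,c^\pi$ (Bhatia, 1997, Chapter II), and hence of rearrangements of the vectors $c^\pi$. Each $c^\pi$ is itself a rearrangement of an attainable spectrum. The remaining claims of Theorem 2 follow. $\square$

For the corollary, replacing a private label of $S$ by an unused shared label decreases neither count. So an optimal set can be chosen with $\min(K,m)$ shared labels. Its other labels collect the largest of the remaining eigenvalues. Hence $U_K=s_K(c)$, which gives the lower endpoint.

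By Lidskii's theorem, $\check c$ is majorized by $\lambda(C)$ (Bhatia, 1997, Section III.4), so $s_K(C)\ge s_K(\check c)$. To attain equality, list first the private labels of group 1, then the shared labels, then the private labels of group 2. Place $a$ in decreasing order and $b$ in increasing order along this list.

Finally, the set of configurations is a continuous image of $SO(p_1)\times SO(p_2)$. It is therefore connected, and every intermediate value occurs. $\square$

### A.4. Proof of Theorem 3

A suitable $\tau$ exists by regularity. Put $\eta_g=\|P\Pi_g-R_g\|^2$. Since $\Pi_gR_g=R_g$,

$$\eta_g=k_g-\operatorname{tr}\big(P(2R_g-\Pi_g)\big)=\operatorname{tr}\big((I-P)R_g\big)+\operatorname{tr}\big(P(\Pi_g-R_g)\big). \tag{9}$$

Consider the matrices $\widetilde A_g=A_g-\tau(2R_g-\Pi_g)$. On $E_g$, their eigenvalues are $a_{gi}-\tau$ for $i\le k_g$ and $a_{gi}+\tau$ for $i>k_g$. These are still in decreasing order, so

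$$s_j(\widetilde a_g)=s_j(a_g)-\tau k_g+\tau|j-k_g|,\qquad 0\le j\le p_g.$$

By (9), $\operatorname{tr}(P\widetilde A_g)=\operatorname{tr}(PA_g)-\tau k_g+\tau\eta_g$. Inequality (8) holds for spectra of any sign. Applied to the $\widetilde A_g$, it gives

$$\operatorname{tr}(PC)+\tau\sum_g\eta_g\le\max_{|S|=K}\big\{F(S)+\tau\|k(S)-k\|_1\big\}=U_K.$$

This is the lower bound in (2).

For the upper bound, $U_K=\sum_g\operatorname{tr}(R_gA_g)$, and hence

$$U_K-\operatorname{tr}(PC)=\sum_g\Big[\operatorname{tr}\big((I-P)R_gA_g\big)-\operatorname{tr}\big(P(\Pi_g-R_g)A_g\big)\Big].$$

The second trace in each bracket is nonnegative. The first is at most $\bar a\operatorname{tr}((I-P)R_g)$, which is at most $\bar a\,\eta_g$ by (9). This proves (2). Minimizing over $P$ gives the remaining claims. $\square$

### A.5. Proof of Theorem 4

*The pooled eigenvalue gap.* Assume $H_0^*$. By (2), a projector of rank $K$ maximizes $\operatorname{tr}(PC)$ exactly when $P\Pi_g=R_g$ for all $g$. These equations determine $P$, since the $E_g$ cover $E$. The maximizer is therefore unique, and $\lambda_K(C)>\lambda_{K+1}(C)$. As each $R_g$ is symmetric, $P$ commutes with every $\Pi_g$, so it is block diagonal over the atoms.

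*Expansion.* Let $T^*(\epsilon)$ be the excess of the configuration $A_g+\epsilon Z_g$, for fixed symmetric matrices $Z_g=\Pi_gZ_g\Pi_g$. For small $\epsilon$, the optimal count vector is still $k$. Apply (6) to each group and to the pooled matrix. The constant terms cancel by Theorem 3. The linear terms cancel because

$$\operatorname{tr}(PZ_g)=\operatorname{tr}(\Pi_gP\Pi_gZ_g)=\operatorname{tr}(R_gZ_g).$$

Thus

$$T^*(\epsilon)=\epsilon^2\mathcal Q(Z_1,\dots,Z_G)+O(\epsilon^3). \tag{10}$$

By Theorem 1, the form $\mathcal Q$ is positive semidefinite.

*Limit law.* Put $A_g^{(N)}=N^{-1}(n_g-1)\iota_g\Omega_g\iota_g'$. For large $N$, this configuration is regular with the same $k$ and the same $R_g$, so it also satisfies $H_0^*$. Write

$$\widehat A_g/N=A_g^{(N)}+N^{-1/2}Z_g^{(N)}.$$

By the central limit theorem, the $Z_g^{(N)}$ converge jointly to the Gaussian matrices of the statement. Expansion (10) holds at $A_g^{(N)}$ uniformly for large $N$, and the corresponding quadratic forms converge to $\mathcal Q$. The excess is homogeneous of degree one, so taking $\epsilon=N^{-1/2}$ gives the limit law.

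*Rank of the form.* Let $\mathcal R$ be the manifold of $G$-tuples of projectors of ranks $k_g$ supported on $E_g$. Its dimension is $\sum_gk_g(p_g-k_g)$. Let $\mathcal P$ be the set of tuples $(\widetilde P\Pi_g)_g$, where $\widetilde P$ is a projector of rank $K$. It is a compact submanifold, being the image of the Grassmannian under an injective linear map. The number $\delta$ of Theorem 3 is the distance from $R=(R_g)_g$ to $\mathcal P$.

By (7), the map $(Z_g)_g\mapsto\dot R$ is onto the tangent space $T_R\mathcal R$. Along the perturbation, $\delta(\epsilon)/|\epsilon|$ tends to the distance from $\dot R$ to $T_R\mathcal P$. Each $\Omega_g$ is positive definite by (A1), so Theorem 3 applies with uniform constants for small $\epsilon$. Comparing with (10), we see that $\mathcal Q$ vanishes exactly when $\dot R\in T_R\mathcal P$. Therefore

$$\operatorname{rank}\mathcal Q=\dim T_R\mathcal R-\dim(T_R\mathcal R\cap T_R\mathcal P).$$

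The elements of $T_R\mathcal P$ are the tuples $(\dot P\Pi_g)_g$, with $\dot P$ symmetric and $\dot P=P\dot P+\dot PP$. If such a tuple lies in $T_R\mathcal R$, then each $\dot P\Pi_g$ is symmetric, so $\dot P$ commutes with every $\Pi_g$. Conversely, if $\dot P$ commutes with $\Pi_g$, then $\dot P\Pi_g$ is symmetric and supported on $E_g$. It also satisfies $\dot P\Pi_g=R_g\dot P\Pi_g+\dot P\Pi_gR_g$, so it is tangent at $R_g$.

The intersection thus corresponds to the tangent vectors $\dot P$ that are block diagonal over the atoms. Its dimension is $\sum_I\ell_I(|I|-\ell_I)$, and so $\operatorname{rank}\mathcal Q=r$.

Since the ilr vectors have densities, no nonzero quadratic form in them is almost surely constant. Each $Z_g$ is therefore nondegenerate on the symmetric matrices supported on $E_g$. This proves (i).

*Calibration.* Given the data, the $Z_g^*$ are independent centered Gaussian matrices. Their covariances converge in probability to those of the $Z_g$, by the law of large numbers for fourth moments. Also $\Pr(\widehat k=k)\to1$. Whenever $\lambda_K(C)>\lambda_{K+1}(C)$, it follows that $\widehat{\mathcal Q}\to\mathcal Q$ in probability.

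Under $H_0^*$ with $r\ge1$, the limit law has a continuous distribution function that is strictly increasing on $(0,\infty)$. The critical value therefore converges in probability to its $(1-\alpha)$-quantile, which proves (ii).

If $H_0^*$ fails, continuity and Theorem 3 give $\widehat T_K^*/N\to U_K-s_K(C)\ge\tau\delta^2>0$ in probability. When the pooled gap is positive, the critical value is bounded in probability. This proves (iii). $\square$

### A.6. Proof of Theorem 5

(i) The matrix $A_g$ is supported on $J_g\times J_g$, where its eigenvalues are $a_g$ and one additional zero. The upper bound is Theorem 1, with the parts as labels.

For the lower bound, let $|S|=K+1$, and let $P$ project onto the zero-sum vectors supported on $S$. Its range has dimension $K$ and meets $H_g$ in dimension $(|S\cap J_g|-1)_+$. Place the leading axes of $A_g$ in this intersection. Then $\operatorname{tr}(PA_g)\ge s_{(|S\cap J_g|-1)_+}(a_g)$, and we sum over $g$.

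(ii) We work in the space of zero-sum vectors of $\mathbb R^D$. By Fan's principle and (4), $U_K^{\rm clr}$ is the maximum over projectors of rank $K$ of

$$\Phi(P)=\sum_g\sum_ia_{gi}\,\lambda_i(P|_{H_g}).$$

Summation by parts shows that $\Phi$ is a nonnegative combination of the functions $s_k(P|_{H_g})$.

Choose $M-1$ orthonormal contrasts among the common parts, and $\nu_g-1$ among the private parts of each group. For every $g$, each chosen vector lies in $H_g$ or is orthogonal to it.

Start from a maximizer $P$ and consider these vectors in turn. If the current vector is not an eigenvector of $P$, replace $P$ by the better of $P^+$ and $P^-$. By Lemma 3, this does not decrease $\Phi$, and the vectors already treated remain eigenvectors. We end with a maximizer that has all the chosen contrasts as eigenvectors.

The orthogonal complement of these contrasts has dimension $G$. It is spanned by the unit balances

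$$b_g=\sqrt{\frac{M\nu_g}{M+\nu_g}}\Big(\frac1{\nu_g}\mathbf 1_{\text{private parts of }g}-\frac1M\mathbf 1_{\text{common parts}}\Big)\in H_g,$$

which satisfy

$$b_g'b_h=\sqrt{\frac{\nu_g\nu_h}{(M+\nu_g)(M+\nu_h)}}\qquad(g\ne h).$$

The maximizer thus retains $l_0$ common contrasts and $l_g$ private contrasts of group $g$. On the span of the balances, it acts as a projector $P_0$ of rank $j=K-l_0-\sum_{g=1}^Gl_g$. The eigenvalues of $P|_{H_g}$ are $l_0+l_g$ ones, the number $b_g'P_0b_g$, and zeros. Therefore

$$\Phi(P)=\sum_gs_{l_0+l_g}(a_g)+\operatorname{tr}\Big(P_0\sum_gx_gb_gb_g'\Big).$$

Every admissible choice of $l$, $j$ and $P_0$ defines a projector of rank $K$. The maximum of the last term over $P_0$ is $s_j(\sum_gx_gb_gb_g')$. This equals $s_j(\Gamma^{(l)})$, because $\Gamma^{(l)}$ is the Gram matrix of the vectors $\sqrt{x_g}\,b_g$. $\square$
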